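# Gaussian approximation of kernel density estimators over translation invariant pregaussian classes, with exact rates for radially decreasing densities

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathbb P_n*K_h$ be the kernel estimator of a density $p$ on $\mathbb R^d$, where $K$ is square integrable with compact support and $n^{-1}\le h^d\le n^{-a}$ for some $a>0$. We couple $\sqrt n(\mathbb P_n-\mathbb P)*K_h$ with the smoothed Brownian bridge. For all translation invariant pregaussian classes with bounded means at once, the expected uniform error is at most a constant times $\rho(n,h)$ times the Gaussian width of the class. The factor $\rho$ is explicit and does not depend on the class. For compactly supported $p$ it is $O(\sqrt{\log n/(nh^d)})$. If $\rho(n,h_n)$ is bounded, the centered estimator satisfies the uniform central limit theorem over every such class, without the four additional hypotheses of Giné and Nickl (Probab Theory Relat Fields 141:333–387, 2008). If $p$ is comparable to a bounded radially non-increasing function, boundedness of $\rho$ is also necessary for this conclusion. If moreover $\int\sqrt p<\infty$, the order $\rho$ of the error cannot be improved.

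**Mathematics subject classification** Primary: 62G07; Secondary: 60F17

**Keywords** Kernel density estimation · Pregaussian class · Gaussian coupling · Plug-in property

## 1 Introduction

Let $\mathbb P_n$ be the empirical measure of $n$ independent observations from a law $\mathbb P$ with density $p$ on $\mathbb R^d$, and let $K_h=h^{-d}K(\cdot/h)$. Integrating the centered kernel estimator against the members of a class $\mathcal F$ gives a random element of $\ell^\infty(\mathcal F)$. We ask when

$$\sqrt n(\mathbb P_n-\mathbb P)*K_{h_n}\rightsquigarrow_{\ell^\infty(\mathcal F)}\mathbb G, \tag{1}$$

where $\mathbb G$ is the $\mathbb P$-Brownian bridge, and how accurate the Gaussian approximation is. Together with a bias bound, (1) gives the plug-in property of Bickel and Ritov [3].

For Donsker classes the problem was studied by Yukich [22] and van der Vaart [20]. Radulović and Wegkamp [14] found that smoothing can produce convergence over classes that are only pregaussian, and they treated histogram, kernel and Fourier estimators further in [15,16]. Mendelson and Zinn [13] obtained limit theorems under pregaussian hypotheses by modifying the indexing functions. Beutner and Zähle [2] considered functions of locally bounded variation and dependent data.

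Our starting point is Theorem 3 of Giné and Nickl [10]. It gives (1) for a translation invariant pregaussian class with bounded means under four more hypotheses: (a) an envelope for the smoothed class, (b) uniform $L^2(\mathbb P)$ approximation by the smoothed functions, (c) negligibility of a Rademacher process over increments of size $n^{-1/4}$, and (d) an inequality between the envelope and the entropy. These must be checked class by class; see [19] for this approach in deconvolution. The general consequence drawn in [10, Theorem 8] concerns classes on $\mathbb R$ bounded in both $L^1$ and $L^\infty$, and it needs $nh_n^4\to\infty$. Neither theorem gives a rate. The couplings of Koltchinskii [11], Rio [17] and Cattaneo and Yu [5] give rates, but under entropy and regularity assumptions that a pregaussian class need not satisfy.

We show that both questions are governed by a single quantity that does not involve the class. Put $L=\log n$ and

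$$\kappa(u)=\begin{cases}\sqrt{\dfrac{L}{nh^d}}\ \Big/\log\Big(e+\dfrac{L}{nh^du}\Big),& 1/n\le u\le\infty,\\[2ex] u\sqrt{\dfrac{n}{h^dL}}+\sqrt u,&0\le u<1/n,\end{cases}\qquad \rho(n,h)=\sum_{j\in\mathbb Z^d}\kappa(p_j), \tag{2}$$

where $p_j$ is the essential supremum of $p$ on $Q_j=j+[0,1)^d$. For compactly supported $K\in L^2$, bandwidths $n^{-1}\le h^d\le n^{-a}$, and translation invariant pregaussian classes with bounded means, we prove three results.

1. One coupling with the smoothed Brownian bridge has expected error at most $C\rho(n,h)$ times the Gaussian width, for every class (Theorem 1).
2. If $\rho(n,h_n)$ is bounded, then (1) holds for every class, and (a)–(d) can all be dropped (Theorem 2). The class and the density may be unbounded, and the density may vanish.
3. If $p$ is comparable to a bounded radially non-increasing function, then (1) holds for every class only if $\rho(n,h_n)$ is bounded. If also $\int\sqrt p<\infty$, then $\rho$ is the exact order of the worst-case coupling error (Theorem 3).

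The resulting thresholds depend on the tails of $p$. For the uniform law on a ball the condition is $nh_n^d\gtrsim\log n$. For the normal law it is the same when $d=1$, but it becomes $nh_n^2\gtrsim\log n(\log\log n)^2$ when $d=2$ and $nh_n^d\gtrsim(\log n)^{d-1}$ when $d\ge3$. If $p(x)\asymp(1+|x|)^{-\alpha}$, the classical bandwidth $n^{-1/(2t+d)}$ works for all these classes exactly when $\alpha\ge2d+d^2/t$.

The proofs use translation invariance to pass from $\mathbb G$ to white noise on each unit cube. Where observations are sparse, we compare a truncated Poisson sum with white noise. Where they are dense, we use a coupling obtained by adapting the martingale method of Eldan, Mikulincer and Zhai [8]. Their bound, like the recent ones in [9,18], concerns Euclidean or Hilbert distances. We need arbitrary seminorms, so we prove the required form.

Section 2 fixes notation. Section 3 contains the three theorems, and Sect. 4 applies them to particular densities and to the plug-in property. Two technical propositions are proved in Sect. 5.

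## 2 Notation and definitions

We write $\|H\|_{\mathcal F}=\sup_{f\in\mathcal F}|H(f)|$ and $\nu_n=\sqrt n(\mathbb P_n-\mathbb P)$, with $n\ge3$. Lebesgue measure is $\lambda$, and $\varepsilon_i$ denote independent random signs. A *kernel* is a compactly supported $K\in L^2(\lambda)$ with $\int K=1$. It may change sign. Put

$$Tf(x)=T_hf(x)=\int f(x+hv)K(v)\,dv .$$

The process in (1) is then $\nu_nT:f\mapsto\nu_n(Tf)$. For a set $D$ let $D^+=D+h\operatorname{supp}K$.

**Condition 1** *$\mathbb P$ has a density $p$, $K$ is a kernel, and $n^{-1}\le h^d\le n^{-a}$ for a fixed $a\in(0,1)$.*

Positive constants $c,C$, the relations $\lesssim,\asymp$, and the meaning of "$n$ large" may depend on $\mathbb P,K,a$, but not on $n$, $h$ or the class. Under Condition 1, both expressions for $\kappa$ in (2) are of order $(nh^dL)^{-1/2}$ at $u=1/n$. Hence

$$\kappa(u)\le C_b\,\kappa(v)\quad\text{whenever }u\le bv. \tag{3}$$

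Let $Z$ and $W$ be the isonormal Gaussian processes on $L^2(\mathbb P)$ and $L^2(\lambda)$, and let $\mathbb G(f)=Z(f)-Z(1)\mathbb Pf$. A *coupling* is a joint construction of the sample $X_1,\dots,X_n$ and $Z$.

**Definition 1** A class $\mathcal F\subset\mathcal L^2(\mathbb P)$ is *admissible* if it is translation invariant and $\mathbb P$-pregaussian, and $\|\mathbb Pf\|_{\mathcal F}<\infty$. Its *Gaussian width* is $w(\mathcal F)=E\|Z\|_{\mathcal F}$.

For such a class, $E\|\mathbb G\|_{\mathcal F}\le w(\mathcal F)<\infty$. Moreover $Z$ has a bounded, $L^2(\mathbb P)$-uniformly continuous version on the closed symmetric convex hull of $\mathcal F$ [7]. We always use these versions. Expected suprema are understood as suprema over finite subfamilies. For tight random elements of $\ell^\infty(\mathcal F)$ this is the usual meaning.

We use Talagrand's subgaussian comparison theorem [12, Theorem 12.16] in the following form. If $Y,Y'$ are centered linear processes on the span of $\mathcal F$ and $Y'$ is Gaussian, then

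$$Ee^{Y(f)}\le Ee^{Y'(f)}\ \text{ for all }f\in\operatorname{span}\mathcal F\quad\Longrightarrow\quad E\|Y\|_{\mathcal F}\le CE\|Y'\|_{\mathcal F}. \tag{4}$$

Here $C$ is universal, and $C=1$ if $Y$ is also Gaussian.

## 3 Uniform CLTs over translation invariant pregaussian classes

### 3.1 Consequences of translation invariance

**Lemma 1** *If $\mathbb P$ has a density and $\mathcal F$ is admissible, then for every unit cube $Q$,*
$$\sup_{f\in\mathcal F}\|f\|_{L^2(Q)}+E\|W(f1_Q)\|_{\mathcal F}\le Cw(\mathcal F).$$

*Proof* Choose a set $S$ of positive measure, contained in a unit cube $Q'$, on which $p\ge c$. For all $y$ and all $f\in\operatorname{span}\mathcal F$ we have $\int_{S+y}f^2\le C\,\mathbb P[f(\cdot+y)^2]$. By (4) and translation invariance, the asserted bound holds with $Q\cap(S+y)$ in place of $Q$, uniformly in $y$. Now
$$1_Q=\frac1{\lambda(S)}\int_{Q-Q'}1_{Q\cap(S+y)}\,dy,\qquad\lambda(Q-Q')=2^d,$$
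and the inequalities of Minkowski and Jensen finish the proof. □

Consequently $x\mapsto(Tf(x))_{f\in\mathcal F}$ is a bounded continuous map into $\ell^\infty(\mathcal F)$, and $\nu_nT$ is a tight Borel random element. By [10, Lemma 1], $Tf$ lies in $\|K\|_1$ times the $L^2(\mathbb P)$-closed symmetric convex hull of $\mathcal F$. Thus $T\mathcal F$ and $(I-T)\mathcal F=\{f-Tf:f\in\mathcal F\}$ are admissible, and

$$E\|\mathbb GT\|_{\mathcal F}\le\|K\|_1w(\mathcal F). \tag{5}$$

The next lemma shows that hypothesis (b) of Giné and Nickl is automatic here.

**Lemma 2** *If $\mathbb P$ has a density and $\mathcal F$ is admissible, then for every kernel, as $h\to0$,*
$$\sup_{f\in\mathcal F}\|f-T_hf\|_{L^2(\mathbb P)}\to0\qquad\text{and}\qquad w((I-T_h)\mathcal F)\to0 .$$

*Proof* Let $f_k\in\mathcal F$ and $y_k\to0$. By Sudakov's inequality, $\mathcal F$ is totally bounded in $L^2(\mathbb P)$, hence in $L^2$ of each translate of $\mathbb P$. The rational translates of $\{p>0\}$ cover almost all of $\mathbb R^d$. So a diagonal subsequence of $(f_k)$ converges $\lambda$-almost everywhere to a finite function.

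Translation is continuous for local convergence in measure. Along the subsequence, therefore, $f_k(\cdot+y_k)-f_k\to0$ locally in measure, and so in $\mathbb P$-probability. Both terms belong to $\mathcal F$, whose squares are uniformly $\mathbb P$-integrable by total boundedness. The convergence thus holds in $L^2(\mathbb P)$.

This proves $\sup_f\|f(\cdot+y)-f\|_{L^2(\mathbb P)}\to0$ as $y\to0$, and Minkowski's inequality gives the first assertion. The second follows from uniform continuity of $Z$ on the convex hull and dominated convergence. □

The following estimate produces the logarithmic denominator in (2).

**Lemma 3** *Assume Condition 1 and let $\mathcal F$ be admissible. Let $\Pi$ be a Poisson process on a unit cube $Q$ with intensity at most $m/h^d$, where $1/n\le m\le L$. With $\Lambda=\log(e+L/m)$,*

$$E\Big\|\sum_{x\in\Pi}\varepsilon_xTf(x)\Big\|_{\mathcal F}\le C\,\frac{\sqrt L}{h^{d/2}\Lambda}\,w(\mathcal F). \tag{6}$$

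*Moreover,*

$$\sup_{f\in\mathcal F}\|Tf\|_\infty\le C(h^dL)^{-1/2}w(\mathcal F). \tag{7}$$

*Proof* Divide $Q$ into $\lceil1/h\rceil^d\le2^dn$ equal cubes $S$. The counts $N_S$ are independent Poisson variables with means at most $m$. Let $k=12L/\Lambda$ and
$$Y_S(f)=1\{N_S\le k\}\sum_{x\in\Pi\cap S}\varepsilon_xTf(x),\qquad b_S=\sup_S|Tf|,\qquad f\in\operatorname{span}\mathcal F .$$
Then
$$\log Ee^{Y_S(f)}\le\min\{m(\cosh b_S-1),\ kb_S\}\le CL\Lambda^{-2}b_S^2 .$$
For $b_S\ge\Lambda/2$ the last inequality follows from the second entry of the minimum. For $b_S<\Lambda/2$ use the first entry, with $\cosh b-1\le b^2e^b$ and $m\le4Le^{-\Lambda}$.

The sets $S^+$ have bounded overlap, so Cauchy–Schwarz gives $\sum_Sb_S^2\le Ch^{-d}\|f\|_{L^2(Q^+)}^2$. By independence, (4) and Lemma 1, the process $\sum_SY_S$ satisfies the bound in (6).

For the omitted cells, $N_S\le e^{\Lambda N_S/2}$ gives
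$$E\,N_S1\{N_S>k\}\le e^{-\Lambda k/2}Ee^{\Lambda N_S}\le\exp(-6L+me^\Lambda)\le n^{-2}.$$
Lemma 1 gives $\|Tf\|_\infty\le Ch^{-d/2}w(\mathcal F)$ on $\mathcal F$, so these cells contribute at most $Cn^{-1}h^{-d/2}w(\mathcal F)$. Since $\Lambda\le CL$, this proves (6).

Finally take intensity one, so that $m=h^d$ and $\Lambda\ge aL$. With probability $1/e$ the process has exactly one point. By translation invariance, $\sup_f|Tf(x)|$ does not depend on $x$. So (6) implies (7). □

### 3.2 The rate of approximation and the limit theorem

The following tool is proved in Sect. 5.1.

**Proposition 1** *Let $\eta_1,\dots,\eta_n$ be i.i.d. in the unit ball of a separable Hilbert space $H$, and let $W_H$ be isonormal on $H$. The sum $S_n=\sum_i(\eta_i-E\eta_i)$ can be constructed jointly with a centered Gaussian vector $G_n$ of the same covariance so that, for every $\mathcal T\subset H$,*
$$E\sup_{t\in\mathcal T}|\langle S_n-G_n,t\rangle|\le C\sqrt{\log(en)}\ E\sup_{t\in\mathcal T}|W_H(t)|,$$
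*with a universal constant $C$.*

**Theorem 1** *Assume Condition 1 and $\rho(n,h)<\infty$. There is a coupling such that every admissible class $\mathcal F$ satisfies*

$$E\|\nu_nT_h-\mathbb GT_h\|_{\mathcal F}\le C\rho(n,h)\,w(\mathcal F). \tag{8}$$

*In particular, $E\|\nu_nT_h-\mathbb G\|_{\mathcal F}\le C\rho(n,h)w(\mathcal F)+w((I-T_h)\mathcal F)$.*

*Proof* Write $w=w(\mathcal F)$ and $m_j=nh^dp_j$. We divide the cubes $Q_j$ into three groups.

(1) *Cubes with $m_j\ge L$.* Each has $\kappa(p_j)\ge c\sqrt{L/(nh^d)}$, so their number $J$ is finite. Let $D$ be their union. In $H=L^2(D^+)$ put
$$\eta(x)=1_D(x)K_h(\cdot-x)/\|K_h\|_2,\qquad\text{so that}\qquad\|K_h\|_2\langle\eta(x),f\rangle=1_D(x)Tf(x).$$
Apply Proposition 1 to the vectors $\eta(X_i)$. The vector defined by $t\mapsto\sqrt n\,\mathbb G(\langle\eta(\cdot),t\rangle)$ has the law of $G_n$. Represent $Z$ by its values on an orthonormal basis. The gluing lemma for Polish spaces then extends the joint law of $(S_n,G_n)$ to a coupling, which does not depend on $\mathcal F$. Since $D^+$ is covered by $CJ$ unit cubes, Lemma 1 gives
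$$E\|(\nu_n-\mathbb G)(1_DTf)\|_{\mathcal F}\le C\sqrt{L/(nh^d)}\,Jw .$$

On the other cubes we bound the two processes separately. On $\operatorname{span}\mathcal F$ we have $\operatorname{Var}\mathbb G(1_{Q_j}Tf)\le p_j\|K\|_1^2\|f\|^2_{L^2(Q_j^+)}$. By (4) and Lemma 1,

$$E\|\mathbb G(1_{Q_j}Tf)\|_{\mathcal F}\le C\sqrt{p_j}\,w. \tag{9}$$

(2) *Cubes with $m_j<L$ and $p_j\ge1/n$.* Here $m_j\ge1/n$. Symmetrize, and then replace $n$ by a Poisson sample size with mean $n$. Each step costs at most a factor two. For the second step this holds because the expected norm of a symmetrized sum increases with the number of terms, and the Poisson variable is at least $n$ with probability at least $1/2$. Now (6) gives
$$E\|\nu_n(1_{Q_j}Tf)\|_{\mathcal F}\le C\kappa(p_j)w .$$
Also $\sqrt{p_j}\le C\kappa(p_j)$, since $\sqrt x\log(e+1/x)$ is bounded on $(0,1]$.

(3) *Cubes with $p_j<1/n$.* By (7),
$$E\|\nu_n(1_{Q_j}Tf)\|_{\mathcal F}\le2\sqrt n\,p_j\sup_f\|Tf\|_\infty\le Cp_j\sqrt{n/(h^dL)}\,w .$$
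Together with (9), this is at most $C\kappa(p_j)w$.

Summing over the cubes proves (8). The last assertion is the triangle inequality. □

Weak convergence does not require $\rho$ to tend to zero.

**Theorem 2** *Let $h_n$ satisfy Condition 1, and suppose that $\rho(n,h_n)=O(1)$. Then (1) holds for every admissible class $\mathcal F$. If in addition*

$$\sqrt n\,\|\mathbb P(T_{h_n}f-f)\|_{\mathcal F}\to0, \tag{10}$$

*then $\sqrt n(\mathbb P_n*K_{h_n}-\mathbb P)\rightsquigarrow_{\ell^\infty(\mathcal F)}\mathbb G$.*

*Proof* Finiteness of $\rho$ implies $\sum_j\mathbb P(Q_j)^{1/2}<\infty$. Under this condition every ball of the space $\mathsf C^s(\mathbb R^d)$ of functions with bounded derivatives up to order $s>d/2$ is $\mathbb P$-Donsker [21, Example 2.10.25].

Let $U_r$ be the smoothing operator of an infinitely differentiable kernel with fixed bandwidth $r$. With $T=T_{h_n}$, write
$$\nu_nT=\nu_nU_r+\nu_n(T-I)U_r+\nu_nT(I-U_r).$$
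By Lemma 1, $U_r\mathcal F$ is bounded in $\mathsf C^{d+1}(\mathbb R^d)$. So the first term converges in law to $\mathbb GU_r$. The functions $(T-I)U_rf$ have $\mathsf C^d$ norms $O(h_n)$, uniformly in $f$, so the second term tends to zero in probability.

Apply (8) and (5) to the admissible class $(I-U_r)\mathcal F$. This gives
$$E\|\nu_nT(I-U_r)\|_{\mathcal F}+E\|\mathbb G-\mathbb GU_r\|_{\mathcal F}\le C\big(1+\rho(n,h_n)\big)\,w((I-U_r)\mathcal F).$$
By Lemma 2 the right side tends to zero as $r\to0$, uniformly in large $n$. Testing against bounded Lipschitz functions proves (1). The last assertion follows by adding the bias. □

### 3.3 Sharpness

**Condition 2** *There are a norm $|\cdot|_*$ on $\mathbb R^d$, a bounded non-increasing function $\psi\ge0$ on $[0,\infty)$ and a constant $A$ such that $\psi(|x|_*)\le p(x)\le A\psi(|x|_*)$ for all $x$.*

Here and in Sect. 5.2, balls and distances refer to $|\cdot|_*$. Fix $\delta>0$ with $\psi(2\delta)>0$, and let $\tau=h^{-d/2}/n$, so that $n^{-1}\le\tau\le n^{-1/2}$. Call a closed ball $B$ of radius $\delta$ *inner* if $\psi(|x|_*)\ge\tau$ throughout $B$, and *outer* if $\psi(|x|_*)<\tau$ throughout $B$. Put $u_B=\inf_{x\in B}\psi(|x|_*)$. The next proposition is proved in Sect. 5.2.

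**Proposition 2** *Assume Conditions 1 and 2. There is a compactly supported Lipschitz function $\varphi$, depending only on $\mathbb P$ and $K$, with the following property. Put $\varphi_y=\varphi((\cdot-y)/h)$. For $n$ large, every inner or outer ball $B$ and every coupling,*
$$E\sup_{y\in B}|(\nu_n-\mathbb G)(T\varphi_y)|\ge c\sqrt{h^dL}\ \kappa(u_B).$$

**Theorem 3** *Assume Conditions 1 and 2. For $n$ large,*

$$\rho(n,h)\asymp\int\kappa(p(x))\,dx, \tag{11}$$

*and both sides are finite if and only if $\int\sqrt p<\infty$. Moreover:*

(a) *If $\int\sqrt p<\infty$ and $n$ is large, there is an admissible class $\mathcal F$, depending on $n$ and $h$, such that every coupling satisfies*
$$E\|\nu_nT_h-\mathbb GT_h\|_{\mathcal F}\ge c\rho(n,h)\,w(\mathcal F)>0 .$$

(b) *For a sequence $h_n$ satisfying Condition 1, the limit (1) holds for every admissible class if and only if $\rho(n,h_n)=O(1)$. If this condition fails, there is a fixed admissible class for which $\|\nu_nT_{h_n}\|_{\mathcal F}$ is not bounded in probability.*

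*Proof* (1) *A family of balls.* Take a maximal $3\delta$-separated set containing the origin, and the balls of radius $\delta$ centered at its points. Let $r_*=\sup\{r:\psi(r)\ge\tau\}$, which is at least $2\delta$ for $n$ large. Discard the balls whose centers have norm within $\delta$ of $r_*$. The remaining balls $B_i$ are disjoint, each is inner or outer, and one is centered at the origin. Write $u_i=u_{B_i}$.

We assign a remaining ball to each cube $Q_j$. Let $r$ be the distance of $Q_j$ from the origin. If $r\le20\delta$, take the central ball. Otherwise consider the points of norm $r-5\delta$ and $r-15\delta$ on the ray from the origin to a nearest point of the closure of $Q_j$. Each is within $3\delta$ of a center. The norms of these two centers differ by at least $4\delta$, so one of the two balls remains, and we take it. All its points have norm less than $r$.

In both cases the assigned ball satisfies $p_j\le Cu_i$, and each ball is assigned at most $C$ times. By (3),
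$$\rho\lesssim\sum_i\kappa(u_i)\lesssim\int\kappa(p)\lesssim\rho .$$
This proves (11). The criterion for finiteness follows from (2).

(2) *A class of sums of bumps.* For a finite nonempty set $I$ of indices, let $\mathcal F_I$ consist of all translates of the functions $\sum_{i\in I}\pm\varphi_{y_i}$ with $y_i\in B_i$.

Put $\xi_j=\sup_{y\in Q_j}|Z(\varphi_y)|$, and let $p_j'$ be the largest $p_k$ over $Q_j$ and its neighbors. We have $\|\varphi_y\|_2\le Ch^{d/2}$ and $\|\varphi_y-\varphi_z\|_2\le Ch^{d/2}|y-z|/h$. For $n$ large, Dudley's entropy bound and the equivalence of Gaussian moments give sample continuity on $Q_j$ and
$$(E\xi_j^q)^{1/q}\le C_q(h^dLp_j')^{1/2},\qquad q\ge1 .$$
By step (1), $\sum_j(p_j')^{q/2}\le C_q\int p^{q/2}$. Taking $q=2$ shows that $(Z(\varphi_y))_{y\in\mathbb R^d}$ is the limit, in mean supremum norm, of its truncations to bounded sets. So it is tight. Hence $\{\varphi_y\}$ is pregaussian, and $\mathcal F_I$ is admissible.

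For a function in $\mathcal F_I$, each unit cube contains at most $C$ of the centers of its bumps. By Hölder's inequality, if $q\ge1$ and $\int p^{q/2}<\infty$, then
$$w(\mathcal F_I)\le C|I|^{1-1/q}E\Big(\sum_j\xi_j^q\Big)^{1/q}\le C_q|I|^{1-1/q}\sqrt{h^dL}.$$
The signs and the points $y_i$ can be chosen separately, so the lower bounds of Proposition 2 add up. Thus every coupling satisfies

$$E\|\nu_nT-\mathbb GT\|_{\mathcal F_I}\ge c_q\,w(\mathcal F_I)\,|I|^{1/q-1}\sum_{i\in I}\kappa(u_i). \tag{12}$$

Taking $q=1$ and $I$ large proves (a).

(3) *Unbounded ratios.* Sufficiency in (b) is Theorem 2. Suppose that $\rho(n,h_n)$ is not $O(1)$. We claim that

$$\limsup_n\ \sup_I\ E\|\nu_nT_{h_n}\|_{\mathcal F_I}\big/w(\mathcal F_I)=\infty. \tag{13}$$

If $\int\sqrt p<\infty$, this follows from (a) and (5).

Otherwise $q_0=\inf\{q>0:\int p^{q/2}<\infty\}$ lies in $[1,2]$. Choose $q'<q_0<q$ with $q'/q>1-a$. Then $\lambda\{p\ge1/n\}\ge n^{q'/2}$ for infinitely many $n$. If not, summation over dyadic levels would give $\int p^{s/2}<\infty$ for all $s>q'$. For these $n$, step (1) shows that $I=\{i:u_i\ge c/n\}$ has at least $cn^{q'/2}$ elements. This set is finite, and $\kappa(u_i)\gtrsim(nh_n^dL)^{-1/2}$ on it. The coefficient of $w(\mathcal F_I)$ in (12) is therefore at least
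$$c\,n^{q'/(2q)-(1-a)/2}L^{-1/2}\to\infty .$$
With (5), this proves (13).

(4) *One fixed class.* By (13) and scaling, there are $n_k\uparrow\infty$ and admissible classes $\mathcal F_k$ with $w(\mathcal F_k)=2^{-k}$ and $E\|\nu_{n_k}T_{h_{n_k}}\|_{\mathcal F_k}\ge k$. Their union $\mathcal F$ is admissible, because the widths are summable.

Suppose that $\|\nu_nT_{h_n}\|_{\mathcal F}$ were bounded in probability. By Montgomery-Smith's maximal inequality for i.i.d. sums [6, Sect. 1.1], so would be the maximal norm of its partial sums, and hence the norm of its first summand. The quantity $b_n=\sup_f|T_{h_n}f(x)|$ does not depend on $x$, and the means $\mathbb PT_{h_n}f$ are uniformly bounded. So every summand has norm $(b_n+O(1))/\sqrt n$, and the summands would be uniformly bounded. The Hoffmann-Jørgensen inequality [6, Sect. 1.2] would then give $\sup_nE\|\nu_nT_{h_n}\|_{\mathcal F}<\infty$, a contradiction. □

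*Remark 1* Necessity in Theorem 3 concerns all admissible classes together. A particular class can satisfy (1) when $\rho$ is unbounded. Theorem 3 of [10] can still be used in that situation, and it also allows approximate identities not considered here.

## 4 Application of Theorems 1–3 to particular densities

### 4.1 Bandwidth thresholds

**Corollary 1** *Let $h_n$ satisfy Condition 1. Say that $h_n$ is* sufficient *if (1) holds for every admissible class.*

(a) *If $p$ has compact support, then $\rho\lesssim\sqrt{\log n/(nh^d)}$, and $h_n$ is sufficient when $nh_n^d\gtrsim\log n$. If $p$ also satisfies Condition 2, this condition is necessary, and $\rho\asymp\sqrt{\log n/(nh^d)}$ when it holds.*

(b) *Let $p(x)\asymp(1+|x|)^{-\alpha}$. If $d<\alpha\le2d$, no such $h_n$ is sufficient. If $\alpha>2d$, then*
$$\rho\asymp\frac{n^{d/\alpha}}{\sqrt{nh^d\log n}},$$
*and $h_n$ is sufficient if and only if $nh_n^d\log n\gtrsim n^{2d/\alpha}$. For $\alpha>2d$, the upper bound on $\rho$ holds for every density with $p(x)=O(|x|^{-\alpha})$ at infinity.*

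(c) *If $\mathbb P$ is standard normal, $h_n$ is sufficient if and only if*
$$nh_n^d\gtrsim\begin{cases}\log n,&d=1,\\ \log n\,(\log\log n)^2,&d=2,\\ (\log n)^{d-1},&d\ge3.\end{cases}$$

*Proof* Put $m=nh^d$.

(a) Only finitely many $p_j$ are nonzero, and $\kappa\lesssim\sqrt{L/m}$. Under Condition 2 we always have $\rho\gtrsim\sqrt{L/m}/\log(e+L/m)$, so boundedness of $\rho$ forces $m\gtrsim L$.

(b) If $\alpha\le2d$, then $\int\sqrt p=\infty$. Let $\alpha>2d$. The set $\{p\ge1/n\}$ has volume of order $n^{d/\alpha}$. On it the logarithm in (2) is of order $L$, except where $np>h^{-d/2}$. That exceptional set has volume $O((nh^{d/2})^{d/\alpha})=o(n^{d/\alpha}/L)$. So $\{p\ge1/n\}$ contributes a term of order $n^{d/\alpha}/\sqrt{mL}$ to (11).

On the complement, $\int p\lesssim n^{d/\alpha-1}$ and $\int\sqrt p\lesssim n^{d/\alpha-1/2}$, which contribute no more. The last assertion follows from (3), since finitely many exceptional cubes add only $O(\sqrt{L/m})$.

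(c) As in (a), we may assume $m\gtrsim L$. Let $b=\max\{0,\log(m/L)\}$. With $s=|x|^2/2$, the contribution of $\{p\ge1/n\}$ to (11) is of order
$$\sqrt{L/m}\int_0^L\frac{s^{d/2-1}\,ds}{1+(s-b)_+}.$$
The integral lies between $I_d$ and $C(I_d+(1+b)^{d/2})$, where $I_d=\int_0^Ls^{d/2-1}(1+s)^{-1}ds$. The complement contributes $O(\sqrt{L/m}\,L^{d/2-2})$, which is smaller. Since $\sqrt{L/m}\,(1+b)^{d/2}$ is bounded, $\rho$ is bounded exactly when $m\gtrsim LI_d^2$. Finally, $I_d$ is of order $1$, $\log L$ and $L^{d/2-1}$ in the three cases. □

### 4.2 The plug-in property

**Corollary 2** *Let $K$ be a kernel, $t>0$ and $h_n\asymp n^{-1/(2t+d)}$. If $p(x)=O(|x|^{-2d-d^2/t})$ at infinity, then (1) holds for every admissible class, and $\sqrt n(\mathbb P_n*K_{h_n}-\mathbb P)\rightsquigarrow_{\ell^\infty(\mathcal F)}\mathbb G$ for those that satisfy (10). If $p(x)\asymp(1+|x|)^{-\alpha}$ with $d<\alpha<2d+d^2/t$, then (1) fails for some admissible class.*

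*Proof* Insert $nh_n^d\asymp n^{2t/(2t+d)}$ in Corollary 1(b), and use Theorems 2 and 3. □

*Remark 2* Let $d=1$, $p\in\mathsf C^t(\mathbb R)$ and $p(x)=O(|x|^{-2-1/t})$. Let $\mathcal F$ be the unit ball of the Besov space $B^s_{11}(\mathbb R)$ with $1/2<s<1$. It is admissible and not Donsker [10, Proposition 6]. Take a symmetric, compactly supported kernel of bounded variation and of order $r\in(t+1/2,t+s)$. The bias estimate in [10, Sect. 5.4] bounds the left side of (10) by $O(\sqrt n\,h_n^r)$. So Corollary 2 gives the plug-in property at the classical bandwidth for every $s\in(1/2,1)$. Theorem 10 of [10] allows heavier tails, but at this bandwidth it requires $(2s-1)(2t+1)>8s(1-s)$. For each $t$ that fails when $s$ is close to $1/2$.

## 5 Remaining proofs

### 5.1 Proof of Proposition 1

Constants in this subsection are universal. We first work in a finite dimensional Euclidean space, where $\gamma$ denotes a standard normal vector. Symmetric matrices are ordered as quadratic forms, and the norm of a matrix is its operator norm. The pairing estimate below follows Buchholz [4], and the use of the trace exponential follows Ahlswede and Winter [1].

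**Lemma 4** *Let $|v_i|\le1$ for $i\le N$, and let $\sigma=(\sum_iv_iv_i^\top)^{1/2}$. There are matrices $M_i$, acting on the span of the $v_i$ and zero on its complement, such that*
$$M_i\sigma+\sigma M_i^\top=v_iv_i^\top$$
*and the following holds. If $\zeta_i$ are independent, centered and bounded by one, and $M=\sum_i\zeta_iM_i$, then for every symmetric $B$,*

$$E\operatorname{tr}\exp(B+cMM^\top)\le3\operatorname{tr}e^B. \tag{14}$$

*Proof* Use an eigenbasis of $\sigma$ on its range, with eigenvalues $\sigma_k=e^{s_k}$. Put $e_{ik}=v_{ik}/\sigma_k$, so that $\sum_ie_{ik}e_{il}=\delta_{kl}$.

Let $\chi_0$ be the tent function of height one with nodes $-1,1,2$. For $r\ge1$ let $\chi_r$ be the one with nodes $2^{r-1},2^r,2^{r+1}$. Their sum $\chi$ satisfies $\chi(s)+\chi(-s)=1$. Define
$$(M_i^{(r)})_{kl}=v_{ik}e_{il}\,\chi_r(s_l-s_k),\qquad M_i=\sum_rM_i^{(r)} .$$
The sum is finite, and the asserted identity follows.

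Fix $r$ and write $A_i=M_i^{(r)}$. For a vector $x$ let $F_i(s)=\sum_lx_le_{il}\chi_r(s_l-s)$. Since $|v_i|\le1$, we have $|A_ix|^2\le\sup F_i^2\le\int|F_iF_i'|$. Cauchy–Schwarz and orthonormality give
$$\sum_i|A_ix|^2\le\|\chi_r\|_2\|\chi_r'\|_2|x|^2=\sqrt{3/2}\,|x|^2 .$$
The same argument applies to $A_i^\top$, with $e^{-s}\chi_r(s)$ in place of $\chi_r(s)$. On the support of $\chi_r$, this function and its derivative are bounded by $e^{-s}$ and $2e^{-s}$. Hence, with $b=e^3$ and $\epsilon=\exp(-2^r)$,
$$\sum_iA_i^\top A_i\le bI,\qquad\sum_iA_iA_i^\top\le\epsilon bI .$$

Let $X_r=\sum_ig_iA_i$ with independent standard normal $g_i$. Wick's formula expands $E(X_rX_r^\top)^q$ over the pairings of its $2q$ factors. Read the factors from right to left, and store the index of each open pair in a tensor factor $\mathbb R^N$. Opening a pair at a transposed factor applies the map $y\mapsto(A_i^\top y)_i$. Closing a pair at an untransposed factor applies its adjoint. These two operations have norm at most $\sqrt{\epsilon b}$, and the other two have norm at most $\sqrt b$.

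Suppose that $k$ transposed factors open a pair; necessarily $k\ge1$. Then $k$ untransposed factors close one, so the term has norm at most $\epsilon^kb^q$. After $j$ transposed factors and at most $j$ untransposed ones, at most $(2k-j)+j=2k$ pairs are open. There are at most $4^q$ patterns of openings and closings, and thus at most $4^q(2k)^q$ pairings with this value of $k$. Consequently
$$\|E(X_rX_r^\top)^q\|\le\sum_{k\ge1}\epsilon^k(8kb)^q .$$
With $a_r=2^r/(16b)$ we obtain
$$\|E\exp(a_rX_rX_r^\top)\|\le1+\sum_{k\ge1}e^{-k2^{r-1}}\le3 .$$

Let $X=\sum_rX_r$ and $\theta_r=(1-2^{-1/2})2^{-r/2}$, so that $\sum\theta_r=1$. For a small universal $c$,
$$cXX^\top\le c\sum_r\theta_r^{-1}X_rX_r^\top\le\sum_r\theta_ra_rX_rX_r^\top .$$
The trace exponential is monotone and convex. With the Golden–Thompson inequality, this proves (14) for $X$ in place of $M$. Finally, the trace in (14) is a convex function of $(\zeta_i)$, and each $\zeta_i$ is dominated by $2g_i$ in the convex order. Dividing $c$ by four completes the proof. □

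We need two further facts. First, write $\Gamma\sim_R\Gamma'$ if there is a centered jointly Gaussian pair $(U,U')$ with covariances $\Gamma,\Gamma'$ and $\operatorname{Cov}(U-U')\le R$. For positive semidefinite $\Gamma,\Gamma'$,

$$\Gamma'=\Gamma+M\Gamma^{1/2}+\Gamma^{1/2}M^\top\quad\Longrightarrow\quad\Gamma\sim_{4MM^\top}\Gamma'. \tag{15}$$

Indeed, $(\Gamma^{1/2}+M)\gamma$ has covariance $\Gamma'+MM^\top$. Split it as $U'+U''$, with independent Gaussian summands of these two covariances, and take $U=\Gamma^{1/2}\gamma$. Then $U'-U=M\gamma-U''$.

A chain of such relations with errors $R_l$ can be glued into one with error $\sum_l\theta_l^{-1}R_l$, for any positive weights with $\sum\theta_l\le1$. These constructions use only Gaussian regression, so they depend measurably on the matrices.

Second, for a random vector $V$ let $[V]$ be the supremum of $E\|V\|/E\|\gamma\|$ over all nonzero seminorms. This functional is subadditive, and $[V]\le2E|V|$. A centered Gaussian $V$ with covariance at most $s^2I$ has $[V]\le s$. If $V_t$ is a continuous martingale starting at zero with finite total bracket, then for $s>0$,

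$$[V_\infty]\le s\sum_{k\ge0}\sqrt{k+1}\,\Pr\{\|\langle V\rangle_\infty\|\ge ks^2\}. \tag{16}$$

To see this, suppose first that $\langle V\rangle_\infty\le s^2I$. Add to $V_\infty$ a conditionally centered Gaussian vector with covariance $s^2I-\langle V\rangle_\infty$. The exponential martingale shows that the sum has the characteristic function of $s\gamma$, so $[V_\infty]\le s$ by Jensen's inequality. In general, apply this conditionally to the increments between the times at which $\|\langle V\rangle_t\|$ reaches $ks^2$ and $(k+1)s^2$.

**Lemma 5** *If $|v_i|\le1$ for $i\le N$ and $\Sigma=\sum_iv_iv_i^\top$, then $\sum_i\varepsilon_iv_i$ can be constructed jointly with $G\sim N(0,\Sigma)$ so that $[\sum_i\varepsilon_iv_i-G]\le C\sqrt{\log(eN)}$.*

*Proof* We work in the span of the $v_i$. Let $\beta_i$ be independent Brownian motions with exit times $\tau_i$ from $(-1,1)$. The martingale $S_t=\sum_iv_i\beta_i(t\wedge\tau_i)$ ends at a Rademacher sum. Its bracket has derivative $\Sigma_t=\sum_{\tau_i>t}v_iv_i^\top$.

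Let $q(t)=\Pr(\tau_1>t)$, so that $\int_0^\infty q=1$. Define $t_j$ by $q(t_j)=2^{-j}$. The expected exit time from any starting point is at most one, so $t_{j+1}-t_j\le2$.

Let $\mathcal H_j$ be generated by the indicators $1\{\tau_i>t\}$, $t\le t_j$. Given $\mathcal H_j$, apply Lemma 4 to the vectors with $\tau_i>t_j$. For $t\in(t_j,t_{j+1}]$ use the variables $\zeta_i=1\{\tau_i>t\}-2^jq(t)$, which are conditionally independent and centered. Call the resulting matrix $M(t)$, and put $R(t)=M(t)M(t)^\top$. Since $2^jq(t)\ge1/2$, (15) gives
$$2^jq(t)\Sigma_{t_j}\sim_{8R(t)}\Sigma_t .$$
Multiply the corresponding relation at $t_l$ by $2^lq(t)\le2^{l-j}$, for $1\le l\le j$. Glue these relations with weights proportional to $2^{(l-j)/2}$. We obtain

$$q(t)\Sigma\sim_{R^*(t)}\Sigma_t,\qquad R^*(t)=C\Big(R(t)+\sum_{l=1}^j2^{(l-j)/2}R(t_l)\Big). \tag{17}$$

Write the Gaussian pair in (17) as $U'=A_tU+A_t'\gamma$, where $U$ has covariance $\Sigma_t$ and is independent of $\gamma$. The coefficients are progressively measurable. With an independent vector Brownian motion $\beta'$, put $G_t=\int_0^tA\,dS+\int_0^tA'\,d\beta'$. Its bracket has the deterministic derivative $q(t)\Sigma$, so $G_\infty\sim N(0,\Sigma)$. Moreover
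$$\langle S-G\rangle_\infty\le\int_0^\infty R^*(t)\,dt\le C\sum_{j\ge0}\bar R_j,\qquad\bar R_j=\frac{R(t_{j+1})}2+\frac1{2(t_{j+1}-t_j)}\int_{t_j}^{t_{j+1}}R(t)\,dt .$$

By Jensen's inequality and successive conditioning on the $\mathcal H_j$, (14) yields
$$E\operatorname{tr}\exp\Big(c\sum_{j<J}\bar R_j\Big)\le N3^J .$$
All $\bar R_j$ with $j\ge J$ vanish outside an event of probability at most $N2^{-J}$. Markov's inequality and $3e^{-2}<1/2$ therefore give
$$\Pr\{\|\langle S-G\rangle_\infty\|>CJ\}\le2N2^{-J},\qquad J\ge1 .$$
Apply (16) with $s^2$ a large multiple of $\log(eN)$. □

*Proof (Proposition 1)* Suppose first that $\eta_1$ takes finitely many values, and work in their span. Let $\Gamma$ be its covariance. Take infinitely many independent copies $\eta_i,\eta_i'$, and put $v_i=(\eta_i-\eta_i')/2$ and $\hat\Sigma_n=\sum_{i\le n}v_iv_i^\top$.

Let $\mathsf d(\Gamma_1,\Gamma_2)$ be the infimum of those $s$ with $\Gamma_1\sim_{s^2I}\Gamma_2$. It satisfies the triangle inequality, is homogeneous of degree $1/2$, and is at most $\|\Gamma_1^{1/2}-\Gamma_2^{1/2}\|$.

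Interchanging $v_i$ and $v_{n+i}$ at random preserves the joint law and fixes $\hat\Sigma_{2n}$. It turns $\hat\Sigma_n-\frac12\hat\Sigma_{2n}$ into $\frac12\sum_{i\le n}\varepsilon_i(v_iv_i^\top-v_{n+i}v_{n+i}^\top)$. Apply Lemma 4 to these $2n$ vectors, and use (14) with $B=0$ on their span for each of the two sums. By (15),
$$E\,\mathsf d(\hat\Sigma_n,\tfrac12\hat\Sigma_{2n})\le C\sqrt{\log(en)} .$$
Since $2^{-k}\hat\Sigma_{2^kn}\to n\Gamma/2$ almost surely,

$$E\,\mathsf d(\hat\Sigma_n,n\Gamma/2)\le C\sum_{k\ge0}2^{-k/2}\sqrt{\log(e2^kn)}\le C\sqrt{\log(en)}. \tag{18}$$

Let $\delta_n$ be the infimum of $[S_n-G_n]$ over joint constructions. Choosing one member of each pair $(\eta_i,\eta_i')$ at random gives the representation
$$S_n=\tfrac12S_{2n}+\sum_{i\le n}\varepsilon_iv_i,$$
where $S_{2n}$ is the centered sum of all $2n$ vectors.

Given the pairs, use Lemma 5 and (18) to couple the last sum with a vector $G'$ of conditional law $N(0,n\Gamma/2)$. Couple $S_{2n}$ with $G_{2n}$, taking $G_{2n}$ conditionally independent of $G'$ given the pairs. Then $G'$ and $G_{2n}$ are independent, so $G'+\frac12G_{2n}\sim N(0,n\Gamma)$. Hence
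$$\delta_n\le\tfrac12\delta_{2n}+C\sqrt{\log(en)} .$$
Iterating, and using $\delta_m\le4\sqrt m$, gives $\delta_n\le C\sqrt{\log(en)}$. Projection onto a subspace does not increase Gaussian widths, so this proves the finitely valued case.

In general, approximate $\eta_1$ in mean square by finitely valued vectors in the unit ball. The sums and the corresponding Gaussian vectors converge in law in $H$. So the joint laws just constructed are tight. By the portmanteau theorem, any limit point satisfies the bound for every finite $\mathcal T$, and hence for every $\mathcal T$. □

### 5.2 Proof of Proposition 2

Let $\varphi(x)=(1-|x|/R)_+$ and $g(x)=\int\varphi(x+v)K(v)\,dv$. Then $|g-\varphi|\le C/R$, and $g$ vanishes for $|x|>R+C$. Fix $R$ so large that $g\ge1/2$ near the origin and

$$\int g_+^3>2A\int g_-^3. \tag{19}$$

We have $T\varphi_y=g_y:=g((\cdot-y)/h)$. Below, $y$ ranges over $N$ points of $B$ for which the supports $S_y$ of $g_y$ are disjoint and lie in $B$. Put
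$$Y_y=\sqrt n\,\nu_n(g_y),\qquad Y_y'=\sqrt n\,\mathbb G(g_y),\qquad\Delta=\max_y|Y_y-Y_y'| .$$
We must show that $E\Delta\ge c\sqrt{nh^dL}\,\kappa(u_B)$. Throughout, $n$ is large.

We will use an occupancy bound. For an integer $1\le k\le L$, let $E_y$ be the event that $S_y$ contains exactly $k$ observations, all of them in $\{g_y\ge1/2\}$. For $y\ne z$ the multinomial formula gives
$$\Pr(E_y\cap E_z)\le\frac{\Pr(E_y)\Pr(E_z)}{(1-\mathbb P(S_y))^k(1-\mathbb P(S_z))^k}\le2\Pr(E_y)\Pr(E_z),$$
because $Lh^d\to0$. By the second moment method,

$$\Pr\Big(\bigcup_yE_y\Big)\ge\frac13\min\Big\{1,\sum_y\Pr(E_y)\Big\}. \tag{20}$$

Suppose first that $B$ is inner. Along an outward radial segment of length $\delta$ from its center, $\log\psi$ decreases by at most $CL$. On some subsegment of length $c/L$, therefore, $\psi$ changes by a factor at most two. So $B$ contains a ball of radius $c/L$ on which $u\le p\le2Au$, for some $u\in[u_B,\psi(0)]$.

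Place the supports in this smaller ball, with $N\asymp(hL)^{-d}$. Then $n^{a/2}\le N\le Cn$. Put $m=nh^du\ge h^{d/2}$ and $\Lambda=\log(e+L/m)$. It suffices to prove $E\Delta\ge cL/\Lambda$. A small constant $\epsilon_0$ is chosen in the first case below.

(1) *Inner balls with $m<\epsilon_0L$.* Let $k=\max\{1,\lfloor c_1L/\Lambda\rfloor\}$, where $c_1$ is small. We have
$$\Pr(E_y)\ge(cm/k)^ke^{-Cm}.$$
If $c_1L/\Lambda\ge1$, this is at least $\exp(-Cc_1L-C\epsilon_0L)\ge n^{-a/2}$ for small $c_1,\epsilon_0$. Otherwise $k=1$ and $m\le1$, and $\sum_y\Pr(E_y)\ge cNm\ge ch^{-d/2}L^{-d}\ge1$. In both cases (20) shows that some $E_y$ occurs with probability at least $1/3$.

On $E_y$ we have $Y_y\ge k/2-Cm$, while $E\max_y|Y_y'|\le C\sqrt{mL}$. Thus
$$E\Delta\ge\frac{c_1L}{12\Lambda}-C\sqrt{mL}.$$
Since $\Lambda\sqrt{m/L}\to0$ as $m/L\to0$, a small enough $\epsilon_0$ gives $E\Delta\ge cL/\Lambda$.

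(2) *Inner balls with $m\ge\epsilon_0L$.* Here the error comes from the third cumulant. Let $\beta=\theta\sqrt{L/m}$, where $\theta$ is a small constant. The variable $\xi=g_y(X_1)-\mathbb Pg_y$ is bounded, $E\xi^2\le Ch^du$, and $E\xi^3\ge ch^du$ by (19). Taylor expansion gives
$$\log Ee^{\beta Y_y}-\log Ee^{\beta Y_y'}=\tfrac16n\beta^3E\xi^3+O(\beta^4m)\ge c\beta^3m=:b .$$
Define two variables with mean one,
$$V=\frac1N\sum_y\frac{e^{\beta Y_y}}{Ee^{\beta Y_y}},\qquad V'=\frac1N\sum_y\frac{e^{\beta Y_y'}}{Ee^{\beta Y_y'}} .$$
Then $V'\ge e^{b-\beta\Delta}V\ge(1+b-\beta\Delta)V$. Taking expectations,

$$E(\Delta V)\ge b/\beta=c\theta^2L. \tag{21}$$

It remains to remove the weight $V$. Define $\tilde Y_y$ and $\tilde V$ from a Poisson number of observations with mean $n$, keeping the same centerings and denominators. The $\tilde Y_y$ are independent. With $x=\mathbb P(e^{\beta g_y}-1)$,
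$$\log Ee^{\beta\tilde Y_y}-\log Ee^{\beta Y_y}=n(x-\log(1+x))\le nx^2\le CLh^d .$$
So $E\tilde V\le2$.

Fix $q=24/a$, and take $\theta$ so small that $q\beta\le1$. Then $Ee^{q\beta\tilde Y_y}\le n^{Cq^2\theta^2}$, which is at most $n$ after decreasing $\theta$. The denominators in $\tilde V$ are at least one. The Marcinkiewicz–Zygmund inequality gives
$$\Pr(\tilde V>4)\le C_qN^{-q/2}n\le Cn^{-5}.$$
The Poisson sample size equals $n$ with probability at least $c/\sqrt n$, so $\Pr(V>4)\le Cn^{-4}$. Also $\|\Delta\|_4\le Cn$ and, for small $\theta$, $\|V\|_4\le n$. By Hölder's inequality, $E(\Delta V)\le4E\Delta+C$. Now (21) gives $E\Delta\ge cL\ge cL/\Lambda$.

(3) *Outer balls.* Take $N\asymp h^{-d}$ and $u=u_B$, which we may assume positive. If $1/n\le u<\tau$, the logarithm in (2) is at least $aL/2$. So it suffices to prove

$$E\Delta\ge c\sqrt{nh^duL}\qquad\text{and}\qquad E\Delta\ge c\min\{nu,1\}. \tag{22}$$

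Since $p\le A\tau$ on $B$, we have $n\mathbb P(S_y)\le Ch^{d/2}$ and $n\mathbb P(B)\le C\sqrt N$. Let $\sigma_y^2=\mathbb Pg_y^2\ge ch^du$. The variables $Z(g_y)/\sigma_y$ are independent and standard normal. With probability tending to one, uniformly in $B$, the following three events all occur:

- at least $N^{3/4}$ of these variables exceed $\frac12\sqrt{\log N}$ in absolute value;
- $B$ contains fewer than $N^{3/4}$ observations;
- $|Z(1)|\le\sqrt n$.

Then some $S_y$ with a large Gaussian value contains no observation. For this $y$, using $|\mathbb Pg_y|\le\sigma_y\mathbb P(S_y)^{1/2}$,
$$|Y_y-Y_y'|=\sqrt n\,\big|Z(g_y)+(\sqrt n-Z(1))\mathbb Pg_y\big|\ge\sqrt n\,\sigma_y\big(\tfrac12\sqrt{\log N}-Ch^{d/4}\big).$$
This proves the first bound in (22). If $nu<1/n$, then $nu\le h^dL$, and the first bound implies the second.

If $nu\ge1/n$, use (20) with $k=1$. Here $\sum_y\Pr(E_y)\ge cnu$, and $Y_y\ge1/4$ on $E_y$. Also
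$$\Pr\big(\max_y|Y_y'|>1/8\big)\le2N\exp(-ch^{-d/2})\le n^{-2}.$$
Hence $E\Delta\ge c\min\{nu,1\}-n^{-2}$, which gives the second bound in (22). □

## References

1. Ahlswede, R., Winter, A.: Strong converse for identification via quantum channels. IEEE Trans. Inform. Theory **48**, 569–579 (2002)
2. Beutner, E., Zähle, H.: Donsker results for the empirical process indexed by functions of locally bounded variation and applications to the smoothed empirical process. Bernoulli **29**, 205–228 (2023)
3. Bickel, P.J., Ritov, Y.: Nonparametric estimators which can be 'plugged-in'. Ann. Statist. **31**, 1033–1053 (2003)
4. Buchholz, A.: Operator Khintchine inequality in non-commutative probability. Math. Ann. **319**, 1–16 (2001)
5. Cattaneo, M.D., Yu, R.: Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191 (2024)
6. de la Peña, V., Giné, E.: Decoupling. From Dependence to Independence. Springer, New York (1999)
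7. Dudley, R.M.: Uniform Central Limit Theorems. Cambridge University Press, Cambridge (1999)
8. Eldan, R., Mikulincer, D., Zhai, A.: The CLT in high dimensions: quantitative bounds via martingale embedding. Ann. Probab. **48**, 2494–2524 (2020)
9. Fang, X., Su, Z.-Y., Wang, J., Wang, X.: Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354 (2026)
10. Giné, E., Nickl, R.: Uniform central limit theorems for kernel density estimators. Probab. Theory Relat. Fields **141**, 333–387 (2008)
11. Koltchinskii, V.I.: Komlós–Major–Tusnády approximation for the general empirical process and Haar expansions of classes of functions. J. Theoret. Probab. **7**, 73–118 (1994)
12. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
13. Mendelson, S., Zinn, J.: Modified empirical CLT's under only pre-Gaussian conditions. In: High Dimensional Probability, IMS Lecture Notes, vol. 51, pp. 173–184 (2006)
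14. Radulović, D., Wegkamp, M.: Weak convergence of smoothed empirical processes: beyond Donsker classes. In: High Dimensional Probability II, pp. 89–105. Birkhäuser, Boston (2000)
15. Radulović, D., Wegkamp, M.: Necessary and sufficient conditions for weak convergence of smoothed empirical processes. Statist. Probab. Lett. **61**, 321–336 (2003)
16. Radulović, D., Wegkamp, M.: Uniform central limit theorems for pregaussian classes of functions. In: High Dimensional Probability V, IMS Collections, vol. 5, pp. 84–102 (2009)
17. Rio, E.: Local invariance principles and their application to density estimation. Probab. Theory Relat. Fields **98**, 21–45 (1994)
18. Ruan, Y.: Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258 (2026)
19. Söhl, J., Trabs, M.: A uniform central limit theorem and efficiency for deconvolution estimators. Electron. J. Stat. **6**, 2486–2518 (2012)
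20. van der Vaart, A.W.: Weak convergence of smoothed empirical processes. Scand. J. Statist. **21**, 501–504 (1994)
21. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York (1996)
22. Yukich, J.E.: Weak convergence of smoothed empirical processes. Scand. J. Statist. **19**, 271–279 (1992)
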